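# A Short Proof that SSRGD Finds Approximate Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2022) give two main theorems for the stochastic recursive gradient method SSRGD: an optimal rate for nonsmooth nonconvex problems, and a high-probability rate for finding $(\epsilon,\delta)$-local minima. We give short, self-contained proofs of both. The substantial simplification is in the second theorem, whose proof fills most of their appendix. A one-step inequality for an indefinite quadratic form replaces their induction and spectral analysis of coupled trajectories, and one argument covers finite-sum and online problems. We also show that the online case of that theorem is false as printed. We prove its complexity bound for the same algorithm, with a capped epoch length and under a hypothesis that the original proof already uses.

## 1 Introduction

We consider the problem
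$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f(x)=\mathbb E_i[f_i(x)],$$
where $f$ is smooth and possibly nonconvex, and $h$ is closed and convex. In the *finite-sum* form the index $i$ is uniform on $[n]$. In the *online* form it has an arbitrary distribution.

The recursive gradient estimator of Nguyen et al. (2017) finds stationary points at the optimal rate (Fang et al., 2018). A stationary point may be a saddle, however. Jin et al. (2017) showed that gradient descent leaves saddles after a small random perturbation, by comparing two trajectories whose starting points differ along a direction of negative curvature. Ge et al. (2019) carried this comparison over to SVRG. Li (2019) and Li and Li (2022) carried it over to the recursive estimator, which gave SSRGD. Chen et al. (2021) use the same comparison for a different algorithm with a better online rate.

The hard step is to show that the two trajectories separate, since the noise in their difference depends on how that difference has moved so far. Li and Li handle this feedback by bounding the difference from both sides, together with its increments and its noise, in a joint induction. We know of no simpler published proof of their theorem. We show that none of these pointwise bounds is needed.

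## 2 Our Contributions

### 2.1 Nonsmooth nonconvex optimization

Theorem 1 is Theorem 6 of Li and Li (2022), with the same constants. Our proof keeps their plan and their one-step inequality, which we derive directly from two subgradient inequalities. We claim no new idea for this part.

### 2.2 Finding local minima

Theorem 2 corresponds to their Theorem 9. Table 1 compares the proofs.

*Table 1: Ingredients of the two proofs.*

| Step | Li and Li (2022) | This paper |
|---|---|---|
| Two trajectories separate | Unrolled recursion, joint induction, spectral splitting, harmonic sums | One inequality for a quadratic form (Lemma 6) |
| Estimator error | Bernstein, then Azuma with exceptional events, repeated for each use | One bound, proved from scratch (Lemmas 3–4) |
| From two trajectories to one | Volume of the stuck region | Resampling and Jensen's inequality |
| Finite-sum and online | Two proofs | One proof |

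The main idea is to follow $\langle w_t,(H+c_tI)w_t\rangle$, where $w_t$ is the difference of the trajectories and $H$ is the Hessian at the saddle. This quantity starts out negative, and each step multiplies it by at least $1+\eta\delta$, up to noise. Slowly lowering the shift $c_t$ creates a negative term that absorbs the noise. Only the accumulated squared noise matters, as in the usual descent argument.

### 2.3 Ideas taken from earlier work

We keep the two-point comparison of Jin et al. (2017), the "improve or localize" principle of Jin et al. (2018), and the classification of epochs by Ge et al. (2019) and Li (2019). Proving instability with an indefinite form goes back to Lyapunov and Chetaev. Lemma 6 was suggested by the logarithmic convexity method for differential inequalities (Agmon and Nirenberg, 1963).

Lemma 3 combines the $\cosh$ supermartingale of Pinelis (1994) with a union bound over scales, as in Jin et al. (2019, Corollary 8). See Chen et al. (2026) on scale invariance of self-normalized bounds, and Luo et al. (2026) for related bounds on recursive estimators.

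### 2.4 Organization

Section 3 fixes notation. Sections 4 and 5 state the algorithms and theorems, which are proved in Appendices A and B. Appendix C contains two counterexamples and is not used in the proofs.

## 3 Preliminaries

Let $\Delta_0:=\Phi(x_{\rm init})-\inf\Phi<\infty$, where $x_{\rm init}$ is the initial point. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides logarithmic factors. The gradient mapping is
$$\mathcal G_\eta(x):=\tfrac1\eta\big(x-\mathrm{prox}_{\eta h}(x-\eta\nabla f(x))\big).$$
As in Li and Li (2022), each sampled index counts as one stochastic gradient call.

**Assumption 1.** $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 2.** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Local minima.** When $h\equiv0$, a point $x$ is an *$(\epsilon,\delta)$-local minimum* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\delta$.

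**Assumption 3.** Every $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i,x$.

## 4 SSRGD

The *trajectory* from $x_0$ is given by $x_{t+1}=\mathrm{prox}_{\eta h}(x_t-\eta v_t)$, where
$$
v_t=\begin{cases}\frac1B\sum_{i\in I_B}\nabla f_i(x_t),& m\mid t,\\[2pt]
v_{t-1}+\frac1b\sum_{i\in I_b}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big),&\text{otherwise.}\end{cases}\tag{1}
$$
Each batch $I_B$ and minibatch $I_b$ consists of fresh independent samples, except that $I_B=[n]$ when $B=n$. We set $n=\infty$ in the online form, and write $\tau(t):=m\lfloor t/m\rfloor$.

**Theorem 1.** *Suppose that Assumption 1 holds, and also Assumption 2 if $B<n$. Let $\eta\le\frac1{(1+\sqrt{(m-1)/b})L}$, and let $\hat x$ be uniform among the first $N$ points of the trajectory from $x_{\rm init}$. Then*
$$\mathbb E\|\mathcal G_\eta(\hat x)\|^2\le\frac{2\Delta_0}{\eta N}+\mathbf 1\{B<n\}\frac{\sigma^2}B.$$
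*In particular, take $m=b$, $\eta=\frac1{2L}$, $N=\lceil8L\Delta_0/\epsilon^2\rceil$, and either $B=n$ or $B=\min\{n,\lceil2\sigma^2/\epsilon^2\rceil\}$. Then $\mathbb E\|\mathcal G_\eta(\hat x)\|\le\epsilon$, using $N$ proximal calls and at most $B+N(B/b+b)$ stochastic gradient calls.*

## 5 Finding Approximate Local Minima

Now let $h\equiv0$. The following is Algorithm 3 of Li and Li (2022), written in rounds. Their $f_{\rm thres}$ and $t_{\rm thres}$ are our $F$ and $T$.

> **Algorithm 1.** Set $\tilde x=x_{\rm init}$. In each *round*, compute a batch gradient $\tilde v$ at $\tilde x$ and do one of the following.
>
> - *Normal epoch*, if $\|\tilde v\|>g$. Follow the trajectory from $x_0=\tilde x$ for $K$ steps, with $K$ uniform on $[m]$.
> - *Super epoch*, if $\|\tilde v\|\le g$. Follow the trajectory from $x_0=\tilde x+\xi$, with $\xi$ uniform in the ball of radius $r$. Stop at the first $t\ge1$ with $f(x_t)\le f(\tilde x)-F$ or $t=T$.
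>
> The last iterate becomes the new $\tilde x$.

Given a failure probability $\zeta$, let $\iota:=\lceil C\log\Lambda\rceil$, where $C$ is a large absolute constant and
$$\Lambda:=2+d+\frac1\zeta+\frac L\delta+\frac{\rho\epsilon}{\delta^2}+\frac{L\Delta_0}{\epsilon^2}+\frac{\rho^2\Delta_0}{\delta^3}+\begin{cases}n&\text{(finite-sum)},\\ \sigma/\epsilon&\text{(online)}.\end{cases}$$

**Theorem 2.** *Suppose that Assumption 3 holds, and set*
$$\eta=\frac1{\iota^2L},\qquad T=\Big\lceil\frac\iota{\eta\delta}\Big\rceil,\qquad F=\frac{\delta^3}{\iota^6\rho^2},\qquad r=\min\Big\{\frac F{2\epsilon},\sqrt{\frac FL}\Big\}.$$
*Choose the remaining parameters as follows.*

1. *(Finite-sum) Let $B=n$, $m=b=\lceil\sqrt n\rceil$ and $g=\epsilon$.*
2. *(Online) Suppose also that Assumption 4 holds and $\epsilon\le\delta^2/\rho$. Let $B=\lceil\iota^{10}\sigma^2/\epsilon^2\rceil$, $m=b=\lceil\min\{\sqrt B,\frac{\delta^3}{\eta\rho^2\epsilon^2}\}\rceil$ and $g=\epsilon/2$.*

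*Then, with probability at least $1-\zeta$, Algorithm 1 reaches an $(\epsilon,\delta)$-local minimum within*
$$\widetilde O\Big(B+\frac{L\Delta_0\sqrt B}{\epsilon^2}+\frac{L\rho^2\Delta_0\sqrt B}{\delta^4}+\frac{\rho^2\Delta_0B}{\delta^3}\Big)\tag{2}$$
*stochastic gradient calls.*

**Remark.** Substituting $B=n$ or $B=\widetilde O(\sigma^2/\epsilon^2)$ gives the two bounds of Li and Li. They leave implicit the unavoidable cost $B$ of the first batch, which the last term absorbs when $\Delta_0\ge\delta^3/\rho^2$. Case 1 is otherwise their statement. Case 2 differs from the printed statement in three ways.

- The hypothesis $\epsilon\le\delta^2/\rho$ appears in their proof but not in their statement; see also Chen et al. (2021, footnote 1). Appendix C.1 shows that it cannot be dropped. For larger $\epsilon$, apply the theorem with $\delta^2/\rho$ in its place.
- They take $m=\sqrt B$ with no cap. An online normal epoch can then raise $f$ by much more than a super epoch lowers it, which their count of super epochs overlooks. Appendix C.2 shows that the bound can fail for this choice. The cap leaves the complexity unchanged.
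- We test at $\epsilon/2$, since $\tilde v$ is only an estimate. This is their algorithm run at accuracy $\epsilon/2$.

## Appendix A. Proofs for Section 4

**Proof of Theorem 1.** Put $s_t=(x_t-x_{t+1})/\eta$ and $e_t=v_t-\nabla f(x_t)$. Fix $t$, and let $G=\mathcal G_\eta(x_t)$ and $\bar x=x_t-\eta G$. Optimality of the proximal steps gives $G-\nabla f(x_t)\in\partial h(\bar x)$ and $s_t-v_t\in\partial h(x_{t+1})$. By convexity of $h$ and smoothness of $f$,
$$\begin{aligned}
h(x_t)-h(\bar x)&\ge\eta\langle G-\nabla f(x_t),G\rangle,\\
h(\bar x)-h(x_{t+1})&\ge\eta\langle s_t-v_t,s_t-G\rangle,\\
f(x_t)-f(x_{t+1})&\ge\eta\langle\nabla f(x_t),s_t\rangle-\tfrac{L\eta^2}2\|s_t\|^2 .
\end{aligned}$$
The three inner products add up to $\frac12(\|G\|^2+\|s_t\|^2-\|e_t\|^2+\|s_t-G-e_t\|^2)$. Hence
$$\Phi(x_t)-\Phi(x_{t+1})\ge\tfrac\eta2\big(\|\mathcal G_\eta(x_t)\|^2+(1-L\eta)\|s_t\|^2-\|e_t\|^2\big).\tag{3}$$

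The error $e_t$ is a sum of martingale differences, one for each sample drawn at steps $\tau(t),\dots,t$. By orthogonality,
$$\mathbb E\|e_t\|^2\le\mathbf 1\{B<n\}\frac{\sigma^2}B+\frac{L^2\eta^2}b\sum_{\tau(t)\le k<t}\mathbb E\|s_k\|^2 .$$
Take expectations in (3) and sum over $t<N$. Each $k$ occurs in at most $m-1$ of the error bounds, and the step size satisfies $\frac{m-1}bL^2\eta^2\le1-L\eta$. So the terms $\|s_k\|^2$ can be dropped. Dividing by $\eta N/2$ gives the first claim, and the second follows by substitution. ∎

## Appendix B. Proofs for Section 5

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(\iota\Lambda)^{O(1)}e^{-\Omega(\iota)}$, with constants independent of $C$. Such bounds survive square roots and unions of $(\iota\Lambda)^{O(1)}$ events, and they are below $\zeta$ for large $C$. Both $B$ and $T$ are at most $(\iota\Lambda)^{O(1)}$. We freely use that $\iota$ is large and that $m=b\le2\sqrt B$.

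### B.1 Tools

**Lemma 3.** *Let $z_1,\dots,z_N$ be martingale differences in $\mathbb R^d$ with $\|z_k\|\le c_k$, where $c_k$ is determined before step $k$. Let $V=\sum_kc_k^2$. Then $\|\sum_kz_k\|^2\le16\iota V$ with probability at least $1-2N^2e^{-\iota}$.*

**Proof.** Let $S$ be fixed, and let $z$ have mean zero and norm at most $c$. Then $\|S+z\|^2\le\|S\|^2+2\langle S,z\rangle+c^2$. The right side lies between $(\|S\|-c)^2$ and $(\|S\|+c)^2$, and its mean is their midpoint. Since $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex,
$$\mathbb E\cosh(\lambda\|S+z\|)\le\cosh(\lambda\|S\|)\cosh(\lambda c)\le\cosh(\lambda\|S\|)e^{\lambda^2c^2/2}.$$
Let $S_j=\sum_{k\ge j}z_k$, and let $\lambda>0$ be determined before step $j$. Iterating gives $\mathbb E[\cosh(\lambda\|S_j\|)e^{-\lambda^2V/2}]\le1$. By Markov's inequality, $\|S_j\|\le\lambda V/2+\iota/\lambda$ except with probability $2e^{-\iota}$. Take a union bound over $j,\ell\in[N]$, with $\lambda=\sqrt\iota/(\ell c_j)$ whenever $c_j>0$.

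If $V>0$, let $j$ be the first index with $c_j\ge\sqrt V/N$, and let $\ell=\lceil\sqrt V/c_j\rceil\le N$. Then $\sqrt V\le\ell c_j\le2\sqrt V$, so $\|S_j\|\le\frac52\sqrt{\iota V}$. The terms before $j$ contribute at most $\sqrt V$. ∎

**Lemma 4 (Estimator error).** *Define $u_t$ by (1), with vectors $a_t(i)$ in place of $\nabla f_i(x_t)$, and let $\bar a_t=\mathbb E_i\,a_t(i)$. Suppose that, for all $i$,*
$$\|a_t(i)-\bar a_t\|\le\alpha_t,\qquad\|a_t(i)-a_{t-1}(i)\|\le\beta_t,$$
*where $a_t(\cdot),\alpha_t,\beta_t$ are determined before the samples of step $t$. In the finite-sum case, drop the first condition and put $\alpha_t=0$. Then w.h.p., for all $t\le m+T$,*
$$\sum_{k<t}\|u_k-\bar a_k\|^2\le\frac{16\iota}B\sum_{k<t}\alpha_{\tau(k)}^2+64\iota\sum_{0<k<t}\beta_k^2 .$$

**Proof.** Reveal the samples one at a time. Then $u_k-\bar a_k$ is a sum of martingale differences: $B$ of norm at most $\alpha_{\tau(k)}/B$, and $b$ of norm at most $2\beta_j/b$ for each $j\in(\tau(k),k]$. By Lemma 3, w.h.p.
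$$\|u_k-\bar a_k\|^2\le16\iota\Big(\frac{\alpha_{\tau(k)}^2}B+\frac4b\sum_{\tau(k)<j\le k}\beta_j^2\Big).$$
Sum over $k$. Each $j$ occurs at most $m=b$ times. ∎

### B.2 Proof of Theorem 2

Put $\nu=0$ in the finite-sum case, and $\nu^2=16\iota\sigma^2/B\le16\epsilon^2/\iota^9$ in the online case.

**Large gradients.** Applied to a single trajectory, Lemma 4 gives descent.

**Lemma 5 (Descent).** *W.h.p., the trajectory from a given $x_0$ satisfies, for all $t\le m+T$,*
$$f(x_0)-f(x_t)\ge\sum_{k<t}\Big(\frac\eta2\|\nabla f(x_k)\|^2+\frac\eta4\|v_k\|^2\Big)-\frac{\eta t\nu^2}2 .$$

**Proof.** Lemma 4, with $\beta_k=L\eta\|v_{k-1}\|$ and (online) $\alpha_k=\sigma$, gives $\sum_{k<t}\|e_k\|^2\le t\nu^2+64\iota^{-3}\sum_{k<t}\|v_k\|^2$. Now sum (3), in which $s_k=v_k$ and $\mathcal G_\eta=\nabla f$. ∎

**Around saddle points.** The key lemma is deterministic. Its proof is at the end of this section.

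**Lemma 6 (Growth).** *Let $\delta\le L$, and let $H$ be symmetric with $\|H\|\le L$. Let $w_{t+1}=w_t-\eta u_t$, where $\langle w_0,Hw_0\rangle\le-\delta\|w_0\|^2$. Suppose that, for all $t\le T$,*
$$\sum_{k<t}\|u_k-Hw_k\|^2\le\frac1{48\iota}\sum_{k<t}\big(\|u_k\|^2+\delta^2\|w_k\|^2\big).\tag{4}$$
*Then $\|w_T\|^2\ge\frac\delta{4L}e^{\iota/2}\|w_0\|^2$.*

**Lemma 7 (Escape).** *If $\|\nabla f(\tilde x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\tilde x))<-\delta$, then w.h.p. a super epoch at $\tilde x$ lowers $f$ by at least $F$.*

**Proof.** Let $H=\nabla^2f(\tilde x)$. The hypothesis forces $\delta<L$, so $\eta T\le2\iota/\delta$. Call a trajectory *stuck* if $f(x_T)>f(\tilde x)-F$. The super epoch can fail only if its trajectory is stuck.

*Resampling.* Take the chord of the ball through $\xi$ that is parallel to a fixed bottom eigenvector of $H$. Draw $\xi'$ uniformly from this chord, and run a second trajectory $x'_t$ from $\tilde x+\xi'$ with the same samples. Given the chord and the samples, the two trajectories are independent and identically distributed. By Jensen's inequality,
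$$\mathbb P(\text{stuck})^2\le\mathbb P(\text{both stuck}).$$
Put $w_t=x_t-x_t'$ and $u_t=v_t-v'_t$. The chord has length at least $2(r-\|\xi\|)$, and $\mathbb P(r-\|\xi\|\le\theta r)\le d\theta$. Hence $\mathbb P(\|w_0\|\le\theta^2r)\le(d+1)\theta$, and w.h.p. $\|w_0\|\ge e^{-\iota/8}r$.

*Noise in the difference.* The sequence $u_t$ is the estimator (1) for $a_t(i)=\nabla f_i(x_t)-\nabla f_i(x'_t)$. Let $D_t=\max\{\|x_t-\tilde x\|,\|x'_t-\tilde x\|\}$. Assumption 3 gives
$$\|a_t(i)-\nabla^2f_i(\tilde x)w_t\|\le\rho D_t\|w_t\|,\qquad\text{and so}\qquad\|\bar a_t-Hw_t\|\le\rho D_t\|w_t\|.\tag{5}$$
Thus Lemma 4 applies with
$$\beta_t=L\eta\|u_{t-1}\|+\rho D_t\|w_t\|+\rho D_{t-1}\|w_{t-1}\|,\qquad\alpha_t=2\sqrt{\sigma\rho}\,\|w_t\|\quad\text{(online)}.$$
The value of $\alpha_t$ is Landau's inequality. The map $\phi=\nabla f_i-\nabla f$ is bounded by $\sigma$, and its Jacobian $\phi'$ is $2\rho$-Lipschitz. Taylor expansion of a central difference with step $s$ gives $2s\|\phi'\|\le2\sigma+2\rho s^2$, and we take $s=\sqrt{\sigma/\rho}$.

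So w.h.p. we have the bound on $\|w_0\|$, Lemma 4 for $u_t$, and Lemma 5 for both trajectories. Suppose that these hold and that both trajectories are stuck. We derive a contradiction.

*Localization.* We have $f(x_0)\le f(\tilde x)+\epsilon r+Lr^2/2\le f(\tilde x)+F$. Also $\eta T\nu^2/2\le F$, using $\epsilon\le\delta^2/\rho$ in the online case. Lemma 5 therefore gives $\frac\eta4\sum_{k<T}\|v_k\|^2\le3F$, and likewise for $v'_k$. By Cauchy–Schwarz, for all $t\le T$,
$$D_t\le r+\sqrt{12\eta TF}\le6\sqrt{\iota F/\delta}\le R:=\frac\delta{\iota^2\rho}.$$

*Separation.* Now $L\eta=\iota^{-2}$ and $\rho D_t\le\iota^{-2}\delta$. In the online case, moreover,
$$\frac1B\sum_{k<t}\alpha_{\tau(k)}^2\le\frac{4\sigma\rho m}B\sum_{k<t}\|w_k\|^2\le\frac{8\delta^2}{\iota^5}\sum_{k<t}\|w_k\|^2 .$$
So Lemma 4 and (5) bound the left side of (4) by $O(\iota^{-3})\sum_{k<t}(\|u_k\|^2+\delta^2\|w_k\|^2)$. Hence (4) holds, and Lemma 6 gives
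$$2R\ge\|w_T\|\ge\sqrt{\delta/(4L)}\;e^{\iota/8}\,r.$$
This is false for large $C$, because $R/r$ and $L/\delta$ are at most $(\iota\Lambda)^{O(1)}$. ∎

**Combining the two situations.** Call $x$ *steep* if $\|\nabla f(x)\|>g/2$. A normal epoch is *useful* if at least $m/2$ of the points $x_0,\dots,x_{K-1}$ are steep. It is *wasted* if it is not useful and both $x_0$ and $x_K$ are steep.

Condition on $x_0,\dots,x_m$. The epoch can be wasted only if $K$ is the $j$-th steep index in $[m]$ for some $j<m/2$. So, given the past, each round is wasted with probability at most $1/2$.

Let $N=\lceil\iota^8\Lambda\rceil$. W.h.p., the following hold throughout the first $N$ rounds:

- no $\iota$ consecutive rounds are wasted;
- $\|\tilde v-\nabla f(\tilde x)\|\le\nu\le g/2$, by Lemma 3;
- the conclusions of Lemmas 5 and 7 hold whenever these lemmas apply.

On this event, normal epochs start at steep points, and super epochs start where $\|\nabla f\|\le g+\nu\le\epsilon$.

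Let $J\le N$ be maximal such that none of the first $J$ rounds starts at an $(\epsilon,\delta)$-local minimum. Suppose that these rounds include $n_1$ useful epochs and $n_2$ super epochs. Any other round that is not wasted ends at a non-steep point, so it is the $J$-th round or is followed by a super epoch. Thus at most $n_1+2n_2+1$ of the rounds are not wasted, and
$$J\le\iota(n_1+2n_2+2).\tag{6}$$
Adding up the changes in $f$ by Lemmas 5 and 7,
$$\Delta_0\ge n_1\frac{\eta mg^2}{16}+n_2F-J\frac{\eta m\nu^2}2.$$

We claim that
$$n_1\le\frac{32\Delta_0}{\eta mg^2},\qquad n_2\le\frac{2\Delta_0}F.\tag{7}$$
This is immediate if $\nu=0$ or $n_1+n_2=0$. Otherwise $J\le4\iota(n_1+n_2)$, so $J\eta m\nu^2/2\le(n_1+n_2)\kappa$ with $\kappa:=32\eta m\epsilon^2/\iota^8\le\eta mg^2/32$. If $n_2>0$, then $\delta<L$, so the cap on $m$ satisfies $\frac{\delta^3}{\eta\rho^2\epsilon^2}\ge\frac1{\eta\delta}\ge1$. Hence $\eta m\epsilon^2\le2\delta^3/\rho^2$ and $\kappa\le F/2$. This proves (7).

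By (6) and (7), $J<N$, so round $J+1$ starts at an $(\epsilon,\delta)$-local minimum. Since $mb\le4B$, each round costs $O(B)$ calls, and each super epoch costs $O(TB/m)$ more. The total is
$$\widetilde O\Big(B+\frac{\Delta_0}{\eta\epsilon^2}\cdot\frac Bm+\frac{\rho^2\Delta_0}{\delta^3}\Big(B+\frac1{\eta\delta}\cdot\frac Bm\Big)\Big).$$
If $m\ge\sqrt B$, this is (2). Otherwise we are in the online case with $B/m\le\eta\rho^2\epsilon^2B/\delta^3$. Since $\epsilon\le\delta^2/\rho$, both terms containing $B/m$ are then at most $\rho^2\Delta_0B/\delta^3$. This proves Theorem 2, given Lemma 6.

**Proof of Lemma 6.** Define
$$c_t=\delta\Big(\frac34-\frac t{4T}\Big),\qquad P_t=\langle w_t,(H+c_tI)w_t\rangle,$$
so that $P_0\le-\frac\delta4\|w_0\|^2$. Fix $t<T$, and write
$$M=H+c_{t+1}I,\qquad a=1+\eta c_{t+1}\in[1,2],\qquad p=u_t+c_{t+1}w_t,\qquad y=u_t-Hw_t.$$
Then $w_{t+1}=aw_t-\eta p$ and $Mw_t=p-y$, so
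$$P_{t+1}=a^2\langle w_t,Mw_t\rangle-2a\eta\langle p-y,p\rangle+\eta^2\langle p,Mp\rangle.$$
Since $T\le2\iota/(\eta\delta)$ and $\|M\|\le2L$, we have
$$\langle w_t,Mw_t\rangle\le P_t-\frac{\eta\delta^2}{8\iota}\|w_t\|^2,\qquad2\langle p-y,p\rangle\ge\|p\|^2-\|y\|^2,\qquad\eta\langle p,Mp\rangle\le\frac12\|p\|^2 .$$
Together with $\|u_t\|^2+\delta^2\|w_t\|^2\le2\|p\|^2+3\delta^2\|w_t\|^2$, these give
$$P_{t+1}\le a^2P_t-q_t,\qquad q_t:=\eta\Big(\frac{\|u_t\|^2+\delta^2\|w_t\|^2}{24\iota}-2\|u_t-Hw_t\|^2\Big).$$

Hypothesis (4) says exactly that $Q_t:=\sum_{k<t}q_k\ge0$. Therefore
$$P_{t+1}+Q_{t+1}\le a^2(P_t+Q_t).$$
The sequence $P_t+Q_t$ starts at $P_0\le0$, and each factor satisfies $a^2\ge1+\eta\delta\ge e^{\eta\delta/2}$. Hence
$$-L\|w_T\|^2\le P_T+Q_T\le e^{\iota/2}P_0\le-\tfrac\delta4e^{\iota/2}\|w_0\|^2.\qquad∎$$

## Appendix C. Why the Online Statement Needs Correction

Both examples use the printed parameters. That is, $m=b=\lceil\sqrt B\rceil$, the threshold $g$ is $\epsilon$ or $\epsilon/2$, and $\eta,B,r,F,T$ are as in Theorem 2 up to arbitrary polylogarithmic factors. We fix $\zeta=0.1$ and let $d\to\infty$. In both examples $f_i-f$ is linear, so $v_t=\nabla f(x_t)+\bar z$, where $\bar z$ is the mean noise of the latest batch.

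### C.1 Without the hypothesis $\epsilon\le\delta^2/\rho$

Take $L=\sigma=\epsilon=1$, $\rho=2$, $\delta=1/d$ and $x_{\rm init}=0$. Let $f(x)=2\delta^3\sum_j\cos(x_j/\delta)$, with gradient noise uniform on $[-d^{-1/2},d^{-1/2}]^d$. An $(\epsilon,\delta)$-local minimum has $\cos(x_j/\delta)\le\frac12$ for every coordinate $j$. Here $B$, $m$ and $1/\eta$ are polylogarithmic, and $r=o(\delta)$.

After a batch at $x$ and $k\in[m]$ steps, the iterate agrees with $x-k\eta\bar z$ up to $o(\delta)$ in each coordinate. So does any perturbation of it. Condition on the past and on all but one sample of the batch. The coordinates of $x-k\eta\bar z$ are then independent and uniform on intervals of length $\widetilde\Omega(d^{-1/2})\gg\delta$.

Each visited point is therefore an $(\epsilon,\delta)$-local minimum with probability at most $(3/4)^d$. Exponentially many steps are needed, whereas the printed bound is polynomial in $d$.

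### C.2 Without the cap on $m$

In this example one biased epoch climbs far uphill. The way down is a chain of saddles with growing waiting times, in the manner of Du et al. (2017).

**The function.** The variable is $(x,y)\in\mathbb R\times\mathbb R^d$. Let $s_j=\sin^2y_j$, with $s_0=1$ and $s_{d+1}=0$. Fix a smooth nondecreasing $\chi$ that equals $0$ below $1/3$ and $1$ above $2/3$. Define
$$G(y)=\sum_{j=1}^d\big(1-2\chi(s_{j-1})\big)s_j,\qquad\text{so that}\quad\partial_jG=\sin(2y_j)\big[1-2\chi(s_{j-1})-2\chi'(s_j)s_{j+1}\big].$$
If $j\in[d]$ is the first index with $s_j<2/3$, then either $s_j\ge1/4$ and $|\partial_jG|\ge\sqrt3/2$, or $s_j<1/4$ and $\partial_j^2G\le-1$. So a $(\frac12,\frac12)$-local minimum of $G$ has $s_j\ge2/3$ for all $j\in[d]$.

Choose a smooth $V\ge0$ with first three derivatives $O(1)$, $V(0)=0$ and $V'\le1/d$. Require also, for some $X=O(d^2)$, that $V\ge d$ on $[X,\infty)$ and $V'=-1$ on $[X,X+1]$. Such a $V$ climbs slowly to height $d+3$, drops a little, and then stays constant.

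Fix a smooth nondecreasing $\psi$ with $\psi(s)=s$ for $s\ge-1$ and $\psi(s)=-2$ for $s\le-3$. With $W=d^{3/4}$, let
$$f=W\psi\big((V(x)+G(y))/W\big),\qquad f_i=f\pm\sigma x\quad\text{(a fair sign)}.$$
The gradient of $V+G$ has norm $O(\sqrt d)$, and its second and third derivatives have norm $O(1)$. So we may take $\rho=O(1)$ and $L=d^4$.

Set $\delta=\frac12$, $\epsilon=d^{-1/2}$ and $\sigma=d^8$, and start at $x=0$, $y=(\pi/4,0,\dots,0)$. Then $\epsilon\le\delta^2/\rho$, $\Delta_0\le2W$ and $r=\widetilde O(d^{-2})$. The printed bound is $\widetilde O(d^{3/4}B)$.

**The climb.** The first round is a normal epoch. In it $y_2=\dots=y_d=0$, so $G\ge-1$ and $f=V+G$ near the iterates. The bias $\bar z$ acts only on $x$ and has standard deviation $\widetilde\Theta(d^{-1/2})$. With probability at least $1/4-o(1)$, this epoch has $\bar z\le-2/d$ and $K\ge m/2$, and all batches in the first $d$ rounds have $|\bar z|\le\frac12$.

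On this event, the first epoch increases $x$ by at least $\eta m/(2d)=\widetilde\Theta(d^{3.5})>X+1$. Later steps change $x$ by $O(\eta)$ and increase it on $[X,X+1]$, while the perturbations total at most $dr=o(1)$. So $x>X$ through round $d$. There $f=V+G$, and $y$ follows exact gradient descent on $G$ between perturbations.

**The descent.** Call $j$ *active* once $s_j>1/4$ has occurred. While $j-1$ is inactive, each step multiplies $|y_j|$ by at most $1-\eta$, and $|y_j|\le dr$. So indices become active in order, one at a time. No step multiplies $|y_j|$ by more than $1+O(\eta)$.

Hence, if $j-1$ becomes active at step $t\ge1$ of a round, then $j$ cannot do so before step $(1+\Omega(1))t$ of that round. A round has polynomially many steps, so it activates $O(\log d)$ indices. An $(\epsilon,\delta)$-local minimum needs all $d$ indices to be active. Reaching one therefore costs $\Omega(Bd/\log d)$ calls, which exceeds the printed bound.
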